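\documentclass[a4paper,10pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{stmaryrd}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Card}{\operatorname{Card}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Synchronous firing of noisy leaky integrate and fire neurons on large lattices: a critical coupling in the plane and the small noise period}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider excitatory leaky integrate and fire neurons with threshold $\theta$, reset potential $V_r$, a suprathreshold current, a positive refractory period and independent white noises of intensity $\eps$. They are coupled with weight $m$ to their nearest neighbors in a box of $\ZZ^d$, and start from the synchronized state. The size of the box goes to infinity at fixed noise.

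For $d=2$, we prove that $m=(\theta-V_r)/\sqrt2$ is an exact critical value, whatever the noise intensity. Above it, the first spikes of all but a vanishing proportion of the neurons are simultaneous. Below it, a positive proportion of the neurons stay silent during any bounded time.

For $d\leq3$, weak coupling and small noise, we prove that for any fixed number of cycles each neuron spikes, with high probability, within $O(\eps\log(1/\eps))$ of the spiking times of a noiseless neuron whose threshold is lowered by $\big(d-1+\frac{1}{1+\sqrt d}\big)m$. Hence the large network does not recover its deterministic period when the noise vanishes.
\end{abstract}

\section{Introduction}

In an excitatory network, the spike of one neuron pushes its neighbors towards their threshold. They may spike in turn, and the resulting cascade can reach the whole network in a single instant. This mechanism is a classical explanation of synchronization in populations of neurons and of pacemaker cells. Real tissues, however, are large, noisy and locally connected, and one would like to know what remains of the synchronized state when these three features are present together.

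Without noise, Mirollo and Strogatz \cite{MS} proved that identical leaky integrate and fire oscillators with all-to-all excitation synchronize from almost every initial state, and they raised the question of local coupling. Deterministic lattices were then studied in connection with earthquake models \cite{CPDA,HH}. In such networks the synchronized state is a periodic orbit. If spiking neurons are reset to a fixed potential, its period is that of an isolated neuron.

With noise, most of the work concerns fully-connected networks. Newhall, Kova\v ci\v c, Kramer and Cai \cite{NKKC} computed approximations of the probability that a total firing is followed by another one. Guiraud and Tanr\'e \cite{GT} proved, by large deviations, that for $N$ neurons with leak $\gamma$, weights at least $m$ and a small noise intensity $\eps$, this probability is at least $(1-e^{-\gamma m^2/4\eps})^N$. They also estimated the probability that synchronization emerges. Their bound is designed for a network of fixed size, and tends to $0$ when $N$ grows. Large networks have mainly been treated in the mean-field scaling \cite{DIRT}, where the weights are of order $1/N$ and the noise averages out.

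No such averaging takes place on a lattice with fixed weights. However small the noise, a large lattice contains neurons which spike far too early, and others which resist their neighbors. Guo and Yan \cite{GY} constructed threshold systems of this kind, without reset, on infinite graphs. They assume that the particles which their neighbors could push over the threshold do not percolate, so that cascades are finite. Synchronization belongs to the opposite regime.

Here we study the model of \cite{GT}, with a refractory period, on the nearest neighbor lattice, and we let the size go to infinity first. We obtain two exact results. On the square lattice, we find the critical weight above which a total firing is followed by an asymptotically total one. It does not depend on the noise, the leak or the external current. Then, for weak coupling in dimension $d\leq3$, we compute the small noise limit of the period over any fixed number of cycles. Both results involve the same constant,
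\begin{equation}\label{eq:kappa}
\kappa_d:=d-1+\xi,\qquad \xi:=\frac1{1+\sqrt d},
\end{equation}
that is $\kappa_1=1/2$, $\kappa_2=\sqrt2$ and $\kappa_3=(3+\sqrt3)/2$.

This constant has a simple origin. Suppose that the potentials are Gaussian with a small variance $s^2$, and that their mean lies $(d-1+x)m$ below the threshold, with $0<x<1$. A typical neuron needs $d$ kicks to spike. A proportion $p\approx e^{-x^2m^2/2s^2}$ need only $d-1$, and a proportion $q\approx e^{-(1-x)^2m^2/2s^2}$ need $d+1$. A cascade can stop on a staircase whose edges avoid the first kind of neurons and whose corners rest on the second kind. Such edges have length about $1/p$, so staircases exist when $q\gg p^d$, which means $x>\xi$.

This picture comes from bootstrap percolation, where rare large seeds govern the infinite system \cite{vE,AL}. The balance $q\approx p^2$ was proved by Gravner and McDonald \cite{GM} for bootstrap percolation with inert sites. Three-dimensional staircases appear in \cite{GHS}, and we borrow from Gravner and Holroyd \cite{GH} the idea of making a cascade grow inside a random surface which avoids the obstacles. Similar balances have been discussed heuristically for the random-field Ising model at weak disorder \cite{DD,SDS}, and we claim no novelty for the heuristic. In all these works the disorder is static. In a neural network the obstacles change with time, the kicks decay, and each cycle leaves out-of-phase neurons which disturb the following ones. We handle this by constructing a single surface which is suitable for all times, scales and cycles, and by controlling the network near this surface whatever happens elsewhere. The construction combines Lipschitz percolation \cite{DDGHS} with the counting used for greedy lattice animals \cite{CGGK}.

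Section~\ref{sec:model} defines the network and Section~\ref{sec:results} states the results. The proofs are in Section~\ref{sec:proofs}, except for the tail estimates on the Ornstein-Uhlenbeck process, which are in the Appendix.

\section{Model}\label{sec:model}

The neurons are the $N$ sites of the box $I:=\llbracket-L,L\rrbracket^d$. We write $|x|$ for the $\ell^1$ norm and $e_1,\dots,e_d$ for the canonical basis. Two neurons $x,y\in I$ are neighbors if $|x-y|=1$. The parameters are the potentials $V_r<\theta<\beta$, the leak $\gamma>0$, the synaptic weight $m>0$, the noise intensity $\eps>0$ and the refractory period $\rho>0$. We put $D:=\theta-V_r$. The same independent Brownian motions $(W^x)_{x\in\ZZ^d}$ are used for all $L$.

A neuron is either active or refractory. In the sub-threshold regime, the potential of an active neuron satisfies
\[
dV^x(t)=-\gamma\,(V^x(t)-\beta)\,dt+\sqrt\eps\,dW^x_t .
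\]
The firing regime starts when an active neuron reaches $\theta$, at a time $\tau$. Let $J^0$ be the set of active neurons with $V^x(\tau-)\geq\theta$. Let $J^{p+1}$ be the set of active neurons outside $J^0\cup\dots\cup J^p$ such that
\[
V^x(\tau-)+m\Card\{y\in J^0\cup\dots\cup J^p:\ |x-y|=1\}\geq\theta .
\]
The neurons of $J:=\cup_pJ^p$ spike at time $\tau$. Every other active neuron receives a kick of size $m$ from each of its neighbors in $J$. The neurons of $J$ become refractory: they are held at $V_r$ during $[\tau,\tau+\rho]$, ignoring noise and kicks, and are \emph{released} at time $\tau+\rho$.

This is the firing rule of \cite{GT}, where $\rho=0$. Two spikes of the same neuron are more than $\rho$ apart, so the process is defined for all times. When we say that a spike precedes another, we order spikes first by time and then by the generation $p$.

The network is initially synchronized: all the neurons are released at time $0$, as after a total firing at time $-\rho$. We denote by $T^x_k$ the time of the $k$-th spike of the neuron $x$ after time $0$.

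Finally, let
\[
v(t):=\beta+(V_r-\beta)e^{-\gamma t},\qquad \sigma(t)^2:=\frac{1-e^{-2\gamma t}}{2\gamma}.
\]
The \emph{free potential} of a neuron released at time $r$ is $Y^x_r(t):=V_r$ for $t\leq r$, and
\[
Y^x_r(t):=v(t-r)+\sqrt\eps\int_r^te^{-\gamma(t-s)}\,dW^x_s\qquad\text{for } t\geq r .
\]
It is Gaussian with variance $\eps\sigma(t-r)^2$. If $x$ was released at time $r$ and has not spiked since, then
\begin{equation}\label{eq:pot}
V^x(t)=Y^x_r(t)+m\sum_{\tau}e^{-\gamma(t-\tau)},
\end{equation}
where the sum runs over the spikes of its neighbors in $(r,t]$.

\section{Results}\label{sec:results}

The first result tells when the synchronized state reproduces itself on a large square lattice. The noise is not assumed to be small.

\begin{theorem}\label{th:critical}
Let $d=2$, and fix all the parameters except $L$.
\begin{enumerate}
\item[(i)] If $m>(\theta-V_r)/\sqrt2$, then
\[
\lim_{L\to\infty}\ \min_{x,y\in I}\PP\left(T^x_1=T^y_1\right)=1 .
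\]
In particular, the proportion of the neurons which spike at the single instant $T^0_1$ tends to $1$ in probability. Moreover, $T^0_1$ tends to $0$ in probability.
\item[(ii)] If $m<(\theta-V_r)/\sqrt2$, then for every $T>0$ there exists $c>0$ such that, almost surely, for all large $L$, at least $cN$ neurons emit no spike in $[0,T]$.
\end{enumerate}
\end{theorem}

The critical value has no deterministic meaning. For every $m$ in $(D/2,D)$, a neuron at the reset potential needs exactly two kicks to spike. The transition inside this interval is created by the noise, although its position does not depend on $\eps$.

For weak coupling, total firings are therefore lost in a large square lattice. The second result shows that a precise collective rhythm nevertheless survives, and identifies it. Recall \eqref{eq:kappa}, and let
\[
t^*:=\frac1\gamma\log\frac{\beta-V_r}{\beta-\theta+\kappa_dm}
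\]
be the time at which $v$ reaches $\theta-\kappa_dm$.

\begin{theorem}\label{th:period}
Let $d\in\{1,2,3\}$ and assume that
\begin{equation}\label{eq:weak}
\frac{dm}{\theta-V_r}+\frac{m}{\beta-\theta}\leq1 .
\end{equation}
For every integer $k_0\geq 1$ there exist $C,\eps_0>0$ such that, for all $\eps\in(0,\eps_0]$ and all $x\in\ZZ^d$,
\[
\liminf_{L\to\infty}\ \PP\left(\left|T^x_k-kt^*-(k-1)\rho\right|\leq C\eps\log\frac1\eps\quad\forall k\in\llbracket1,k_0\rrbracket\right)\geq1-\eps .
\]
\end{theorem}

For fixed $L$, the period converges as $\eps\to0$ to the deterministic value $\rho+\gamma^{-1}\log\frac{\beta-V_r}{\beta-\theta}$. Theorem~\ref{th:period} shows that the limits $L\to\infty$ and $\eps\to0$ do not commute, however weak the coupling is. Take for instance the values $\gamma=100\text{ s}^{-1}$, $V_r=-70$ mV, $\theta=-55$ mV, $\beta=-52$ mV and $m=0.75$ mV used in \cite{GT}, which satisfy \eqref{eq:weak}. On the square lattice, the time from release to spike drops from $17.9$ ms to $14.9$ ms.

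The theorem is also a statement about precision. The spiking times of an isolated neuron have fluctuations of order $\sqrt\eps$. In the lattice, two neurons at any given distance spike within $O(\eps\log(1/\eps))$ of each other with high probability.

\begin{remark}
Like the stability theorem of \cite{GT}, Theorem~\ref{th:critical}(i) concerns one cycle. It cannot be iterated directly, because $o(N)$ neurons may be left out. The critical case is not treated. Theorem~\ref{th:period} says nothing about the stationary regime. We give no bound on the sizes $L$ at which the limits set in, and the proofs use extremely rare events. The refractory period may be arbitrarily short, but we need it to be positive.
\end{remark}

\begin{remark}
We prove Theorem~\ref{th:critical}(ii) in every dimension, under the condition $\kappa_dm<\theta-V_r$. The restriction $d\leq3$ in Theorem~\ref{th:period} comes only from Lemma~\ref{lem:invasion}, and we expect that it can be removed.
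\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Three Geometric Lemmas}

In this subsection, $C_d$ and $c_d$ are positive constants which depend only on $d$. A \emph{height function} is a map $h:\ZZ^d\to\mathbb R$ such that
\[
h(0)=0,\qquad 0.9\leq h(x+e_i)-h(x)\leq1.1\quad\forall x,i .
\]
Its \emph{slabs} are the sets $S(w):=\{x:|h(x)|\leq w\}$. The first lemma builds slabs which avoid rare obstacles. The second keeps a slab silent, and the third makes it spike. Each of these last two steps costs a little width.

The \emph{blocks} of scale $n$ are the cubes $z+\llbracket0,n-1\rrbracket^d$, with corner $z\in n\ZZ^d$. In an \emph{$(n,\delta)$-family}, each block of scale $n$ is declared bad or not according to the Brownian motions within distance $4dn$ of it, and is bad with probability at most $\delta$.

\begin{lemma}\label{lem:surface}
Consider finitely or countably many $(n_j,\delta_j)$-families, with arbitrary dependence between them, and widths $w_j\geq n_j$ such that
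\begin{equation}\label{eq:sparse}
\sum_j\frac{w_j}{n_j}\,\delta_j^{1/(2d)}\leq c_d .
\end{equation}
There is an event $\mathcal E$ of probability at least $1-C_d\sum_j\sqrt{\delta_j}$ on which there exists a height function such that, for every $j$, no bad block of the family $j$ meets $S(w_j)$. The event and the height function are determined by the bad blocks, and $\mathcal E$ is preserved when bad blocks are removed.
\end{lemma}

\begin{proof}
Split each family into $(8d+2)^d$ periodic classes, within which the blocks are independent. Fix a class of the family $j$ and put $R=\delta_j^{-1/(2d)}$. With $z_0=0$, the number of sequences of corners $z_1,\dots,z_k$ such that $\sum_l|z_l-z_{l-1}|\leq kRn_j$ is at most
\[
\Big(e\sum_{z\in\ZZ^d}e^{-|z|/R}\Big)^k\leq(C_dR^d)^k .
\]
So the probability that some such sequence, with $k\geq1$, consists of distinct bad blocks of the class is at most $\sum_k(C_d\sqrt{\delta_j})^k\leq2C_d\sqrt{\delta_j}$. Let $\mathcal E$ be the event that this happens for no class of any family.

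Give each bad block of the family $j$ the radius $r=w_j+2dn_j$. On $\mathcal E$, a polygonal line of length $\ell$ starting from $0$ visits at most $C_d\,\ell\,\delta_j^{1/(2d)}/n_j$ corners of distinct bad blocks of this family. By \eqref{eq:sparse}, if $c_d$ is small, every sequence of distinct bad blocks, with corners $z_l$ and radii $r_l$, satisfies
\begin{equation}\label{eq:greedy}
\sum_{l=1}^k2r_l\leq\frac1{10}\sum_{l=1}^k|z_l-z_{l-1}| .
\end{equation}

Let $\Sigma(x)=x_1+\dots+x_d$ and $(z_0,r_0)=(0,0)$. Call a bad block \emph{reached} if it ends a sequence of bad blocks such that
\[
\Sigma(z_l)-r_l<\Sigma(z_{l-1})+r_{l-1}-\tfrac1{10}|z_l-z_{l-1}|\qquad\forall l\geq1 .
\]
After erasing loops the blocks are distinct. Summing these inequalities and using \eqref{eq:greedy} gives $\Sigma(z)+r\leq0$ for every reached block. Define
\[
\varphi(x)=\sup\left\{\Sigma(z)+r-\tfrac1{10}|x-z|\right\},
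\]
the supremum being over the reached blocks and $(z_0,r_0)$. Then $\varphi\leq0$, $\varphi(0)=0$ and $\varphi$ is $\frac1{10}$-Lipschitz. Thus $h=\Sigma-\varphi$ is a height function.

A reached block has $h(z)\leq-r$. A bad block which is not reached has $\varphi(z)\leq\Sigma(z)-r$, that is $h(z)\geq r$. Since $h$ varies by less than $2dn_j$ on the block, in both cases the block misses $S(w_j)$.
\end{proof}

For the next two lemmas, we fix a deterministic \emph{release window} $[r_-,r_+]$ of length less than $\rho$. We say that a slab is \emph{silent up to} $t\geq r_-$ if each of its neurons is released at some time in the window and emits no spike in $[r_-,t]$. Nothing is assumed about the rest of the network.

Let $r_-\leq t<t'\leq t+\rho$, and put
\[
\overline Y^x:=\max\{Y^x_r(s):\ r\in[r_-,r_+],\ s\in[t,t']\}.
\]
The site $x$ \emph{resists $k$ kicks} if $\overline Y^x+km<\theta$. A site $a\in\ZZ^d$ is an \emph{anchor} at scale $n$ if every $x$ with $|x-a|\leq4dn$ resists $\Card\{i:x_i=a_i\}$ kicks. We set
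\[
q:=\PP\big(\overline Y^0<\theta-dm\big),\qquad p_j:=\PP\big(\overline Y^0\geq\theta-(d-j)m\big)\quad(1\leq j\leq d).
\]

\begin{lemma}\label{lem:wall}
A block of scale $n$ contains no anchor with probability at most
\begin{equation}\label{eq:anchor}
e^{-qn^d}+C_d\sum_{j=1}^dn^jp_j .
\end{equation}
Let $w\geq0$. If every block meeting $S(w+6dn)$ contains an anchor, and $S(w+6dn)$ is silent up to $t$, then $S(w)$ is silent up to $t'$. Here $I$ may be any finite subset of $\ZZ^d$.
\end{lemma}

\begin{proof}
Enumerate the sites of the block. The probability that none of them resists $d$ kicks is at most $e^{-qn^d}$. Suppose that the $k$-th site $a$ is the first which does, and that it is not an anchor. Then the required property fails at a site $x$ which differs from $a$ in $j\geq1$ coordinates. For given $k$ and $x$, this has probability at most $q(1-q)^{(k-2)_+}p_j$. There are at most $C_dn^j$ such sites $x$, and summing over $k$ gives \eqref{eq:anchor}.

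Put $w'=w+3dn$ and order $\ZZ^d$ coordinatewise. Let $\mathcal W$ be the set of sites $x$ for which there are anchors $a'\leq x\leq a$ with $h(a')\geq-w'$ and $h(a)\leq w'$. Then $\mathcal W\subset S(w')$.

If $x\in S(w')$, the block diagonally above that of $x$ contains an anchor $a$. It satisfies $1\leq a_i-x_i\leq2n$ for all $i$, and hence $h(a)\leq h(x)+3dn$. The symmetric statement holds below $x$. It follows that $S(w)\subset\mathcal W$ and that every site of $\mathcal W$ resists $0$ kicks. It also follows that, for $x\in\mathcal W$, all the $x+e_i$ are in $\mathcal W$ if $h(x)\leq w$, and all the $x-e_i$ are in $\mathcal W$ if $h(x)\geq-w$.

We claim that every $x\in\mathcal W$ resists as many kicks as it has neighbors outside $\mathcal W$. This is clear if $|h(x)|\leq w$. If $h(x)>w$, take an anchor $a\geq x$ with $h(a)\leq w'$. Then $|x-a|\leq3dn/0.9\leq4dn$, and the only neighbors of $x$ which can lie outside $\mathcal W$ are the $x+e_i$ with $x_i=a_i$. So the claim follows from the definition of an anchor. The case $h(x)<-w$ is symmetric.

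The neurons of $\mathcal W$ receive no kick in $[r_-,t]$, since their neighbors lie in $S(w+6dn)$. Consider the first of them to spike in $(t,t']$. Before spiking it has been kicked only from outside $\mathcal W$, and at most once by each neighbor because $t'-t\leq\rho$. This contradicts \eqref{eq:pot} and the claim.
\end{proof}

Now let $r_+<t<t'<t+\rho$, and put $\underline Y^x(s):=\min\{Y^x_r(s):r\in[r_-,r_+]\}$. The \emph{demand} $k(x)$ is the least integer $k\geq0$ such that
\[
\underline Y^x(t')+kme^{-\gamma(t'-t)}\geq\theta .
\]
Fix a real number $M$. A block of scale $n$ is \emph{open} if the following two conditions hold:
\begin{itemize}
\item all its sites satisfy $k(x)\leq d$ and $\underline Y^x(t)\geq-M$;
\item every axis-parallel segment of $n$ sites which meets it contains a site with $k(x)\leq d-1$.
\end{itemize}
A block fails to be open with probability at most
\begin{equation}\label{eq:open}
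C_d\,n^d\left(\PP(k(0)>d)+e^{-n\PP(k(0)\leq d-1)}+\PP(\underline Y^0(t)<-M)\right).
\end{equation}
Let $\mathcal G$ be the $\sigma$-field generated by the increments of the $W^x$ outside $[t,t']$ and by the integrals $\int_t^{t'}e^{\gamma s}dW^x_s$. The open blocks are $\mathcal G$-measurable.

\begin{lemma}\label{lem:invasion}
Let $d\leq3$ and $w\geq0$, and let $I$ be a fixed translate of $\llbracket-L,L\rrbracket^d$. Let $h$ be a $\mathcal G$-measurable height function. Outside an event whose probability tends to $0$ as $L\to\infty$, the following holds. If every block meeting $S(w+6dn)$ is open, and $S(w+6dn)$ is silent up to $t$, then every neuron of $S(w)$ spikes in $(t,t']$.
\end{lemma}

\begin{proof}
Let $A$ be the set of neurons which spike in $(t,t']$. By \eqref{eq:pot}, a neuron $x$ of $S(w+6dn)$ with at least $k(x)$ neighbors in $A$ belongs to $A$.

\emph{Cells.} Cut each side of $I$ into intervals with lengths in $[n,2n)$. Their products form a grid of \emph{cells}. For a cell $z$, let $g(z)$ be the height of its lowest corner divided by $n$. The increments of $g$ along the grid lie in $[0.9,2.2]$. Put $H=w/n+3d$ and $\mathcal S=\{z:|g(z)|\leq H\}$. The cells of $\mathcal S$ cover $S(w)\cap I$ and are contained in $S(w+6dn)$. So they are \emph{permeable}: all their demands are at most $d$, and each of their axis-parallel lines contains a site of demand at most $d-1$.

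Call a cell \emph{filled} if it is contained in $A$. We have the following rule.
\begin{quote}
(F) A cell of $\mathcal S$ with filled neighbors along $d-1$ different axes is filled.
\end{quote}
To see this, scan its lines parallel to the remaining axis in lexicographic order, starting next to the filled cells. Each site of the current line has $d-1$ neighbors in $A$ outside the line. So a site of demand at most $d-1$ is in $A$, and the other sites of the line follow one after the other. For $d=1$ this proves the lemma.

\emph{Seeds.} Call a cell a \emph{seed} if all its sites satisfy $\underline Y^x(\frac{t+t'}2)\geq\theta$. A seed of $\mathcal S$ is filled. Given $\mathcal G$, these midpoint values are independent Gaussian variables with a fixed positive variance. Their means are increasing affine functions of $\underline Y^x(t)$ and $\underline Y^x(t')$, which are bounded below in open blocks. Hence, given $\mathcal G$, the cells of $\mathcal S$ are seeds independently, with probability at least some $\pi_0>0$ which does not depend on $L$. It suffices to prove that, with conditional probability tending to $1$, the seeds generate $\mathcal S$ under (F).

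\emph{Connectedness.} In any rectangle of cells, a band $\{b\leq g\leq b'\}$ with $b'-b\geq5$ is connected. Indeed, two comparable cells of the band are joined by a monotone path, which stays in the band. If they are not comparable, there is both an upward and a downward step from the first towards the second, and one of these two steps stays in the band.

For $d=2$, the set $\mathcal S$ is therefore connected. It contains a cell in each column with $|x_1|\leq L/2$, for large $L$. So it contains a seed with probability tending to $1$, and (F) concludes.

\emph{Dimension three.} Let $o$ be a site with $|h(o)|\leq2$, and measure coordinates from $o$. A cuboid $Q$ made of cells is \emph{balanced of radius $R$} if the distances from $o$ to its six faces lie in $[R,1.01R]$. We take $R\geq R_0$, where $R_0$ is a large multiple of $w+n$.

Suppose that $\mathcal S\cap Q$ is filled. Let $F$ be the next layer of cells in the direction $e_1$, and let
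\[
F'=\{z\in F:-H+3\leq g(z)\leq H\}.
\]
The band $F'$ is connected, and each of its cells has a filled neighbor in $Q$. By (F), it is filled as soon as it contains a seed.

No cell of $\mathcal S\cap F$ lies on the upper side of $F$ in the direction $e_2$ or $e_3$, because the height there is at least $0.9(2R-2n)-1.1\times1.01R-2>nH$. So a cell of $(\mathcal S\cap F)\setminus F'$ has both its upper neighbors in these two directions in $\mathcal S\cap F$. Applying (F) in order of decreasing $g$, we see that if $F'$ is filled, then so is $\mathcal S\cap F$.

Finally, in $F$ and for $x_2\in[-0.6R,-0.4R]$, the height is below $-0.1R$ at $x_3=-R$ and above $0.2R$ at $x_3=0$. Thus $F'$ has at least $R/(20n)$ cells, and it contains no seed with probability at most $(1-\pi_0)^{R/(20n)}$. The five other directions are treated in the same way.

Start from a balanced cuboid of radius $R_0$, and repeatedly add a layer to the nearest face which is not yet a face of $I$. For $L$ large compared with $|o|$, the cuboids remain balanced, and they end with $I$. The layers are disjoint and the above probabilities are summable. So there is $\pi_1>0$ such that, for every $R_1$, with probability at least $\pi_1$ the cells of $\mathcal S$ in the first cuboid are all seeds and every band $F'$ up to radius $R_1$ contains a seed.

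Choose $K$ centers $o$, depending only on $h$, so far apart that these $K$ events are independent. Then $\mathcal S$ is generated except with probability
\[
(1-\pi_1)^K+K\cdot O\big((1-\pi_0)^{R_1/(20n)}\big).
\]
We let $L$, then $R_1$, then $K$ go to infinity.
\end{proof}

\subsection{Proof of the Result on the Period (Th.~\ref{th:period})}

After a translation of the box, we may take $x=0$. Note that \eqref{eq:weak} implies $dm<D$, and that $1-\xi=\sqrt d\,\xi$. We put
\[
\lambda=\eps\log\frac1\eps,\qquad E=\frac{\xi^2m^2}{2\sigma(t^*)^2},\qquad n=\lceil e^{E/\eps}\rceil .
\]
All the blocks in this proof have scale $n$.

We define the windows of the cycles $k=1,\dots,k_0$ by induction. Let $r_k=(k-1)(t^*+\rho)$. The first release window is $\{0\}$. Suppose that the release window $[r_-,r_+]$ of the cycle $k$ lies within $K_0\lambda$ of $r_k$. Its \emph{firing window} is $(t_-,t_+]$, with
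\[
t_-=r_k+t^*-K_1\lambda,\qquad t_+=r_k+t^*+K_2\lambda ,
\]
and the next release window is $[t_-+\rho,t_++\rho]$. We shall choose $K_1$ in terms of $K_0$, and then $K_2$ in terms of $K_0$ and $K_1$. These constants depend on $k$ but not on $\eps$, which is taken small afterwards. In the first two steps, the positive constants $c$ and $C$ may depend on $K_0$, but not on $K_1$ or $K_2$.

\medskip\noindent\emph{Step 1: anchors before the firing window.}
Cut $[r_-,t_-]$ into $O(1/\eps)$ slices $[t,t']$ of length at most $\eps$. We show that, for each slice, a block contains no anchor with probability at most $\eps^{6d}$. Write $u=t-r_k$.

Since $V_r<\theta-dm$, the reflection principle gives a small $u_0>0$ such that $\PP(\overline Y^0\geq\theta-dm)\leq e^{-(d+1)E/\eps}$ for the slices with $u\leq u_0$. For them the claim follows from \eqref{eq:anchor}.

For $u\geq u_0$ and $0\leq j\leq d$, let
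\[
z_j(u)=\frac{\theta-(d-j)m-v(u)}{\sigma(u)}
=\frac{D-(d-j)m}{\sigma(u)}-(\beta-V_r)\sqrt{2\gamma\tanh(\gamma u/2)} .
\]
These functions have strictly negative derivatives. Moreover,
\[
z_0(t^*)=-\sqrt{2dE},\qquad z_j(t^*)=\frac{(j-1+\xi)m}{\sigma(t^*)}\geq\sqrt{2jE}\quad(j\geq1),
\]
with equality for $j=1$. Hence $z_j(u)\geq z_j(t^*)+cK_1\lambda$ on our slices, and Lemma~\ref{lem:smallnoise} gives
\[
n^dq\geq\eps^{C-cK_1},\qquad n^jp_j\leq\eps^{cK_1-C}.
\]
By \eqref{eq:anchor}, the claim holds for $K_1$ large enough.

\medskip\noindent\emph{Step 2: open blocks in the firing window.}
Take $(t,t')=(t_-,t_+)$. To account for the decay of the kicks, we define for $j=0,1$
\[
y_j(u)=\frac{\theta-(d-j)me^{-\gamma(u-t^*)}-v(u)}{\sigma(u)} .
\]
Then $y_j(t^*)=z_j(t^*)$ and
\[
y_j'(t^*)=-\frac{\gamma}{\sigma(t^*)}\left(\beta-\theta+\frac{(j-1+\xi)m}{1-e^{-2\gamma t^*}}\right).
\]
This is negative for $j=1$. It is also negative for $j=0$, because
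\[
1-e^{-2\gamma t^*}>1-e^{-\gamma t^*}=\frac{D-\kappa_dm}{\beta-V_r}\geq\frac{(1-\xi)m}{\beta-\theta},
\]
where the last inequality follows from \eqref{eq:weak}.

The condition $k(0)\leq d-j$ means that $\underline Y^0(t_+)\geq\theta-(d-j)me^{-\gamma(t_+-t_-)}$. With $u=t^*+K_2\lambda$, this level is $v(u)+\sigma(u)\tilde y_j$, where
\[
\tilde y_j=y_j(u)+O(K_1\lambda)\leq z_j(t^*)-(cK_2-CK_1)\lambda .
\]
By Lemma~\ref{lem:smallnoise}, for $K_2$ large enough,
\[
n^d\,\PP(k(0)>d)\leq\eps^{7d},\qquad n\,\PP(k(0)\leq d-1)\geq\eps^{-2}.
\]
We choose $M=M(\eps)$ large. By \eqref{eq:open}, a block fails to be open with probability at most $\eps^{6d}$.

\medskip\noindent\emph{Step 3: conclusion.}
The slices and the firing windows of the $k_0$ cycles form $\nu=O(1/\eps)$ stages. Each stage defines an $(n,\eps^{6d})$-family, whose bad blocks are those without an anchor for a slice, and those which are not open for a firing window. We apply Lemma~\ref{lem:surface} with all the widths equal to $6dn\nu$. The sum in \eqref{eq:sparse} is $O(\eps)$, and $\PP(\mathcal E)\geq1-O(\eps^2)$. Outside $\mathcal E$, set $h=\Sigma$.

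For small $\eps$, the firing windows are shorter than $\rho$. So the bad blocks depend on the noise in a firing window only through the integrals $\int_{t_-}^{t_+}e^{\gamma s}dW^x_s$. Thus $h$ has the measurability required by Lemma~\ref{lem:invasion} in each cycle.

At time $0$ the slab $S(6dn\nu)$ is silent. On $\mathcal E$, we go through the stages in chronological order, losing $6dn$ in width at each of them. In a given cycle, Lemma~\ref{lem:wall} keeps the slab silent up to $t_-$. Lemma~\ref{lem:invasion} then makes each of its neurons spike in $(t_-,t_+]$, necessarily just once. These neurons are released in the next release window, so the slab is silent at the start of the next cycle.

The origin belongs to every slab. Hence, on $\mathcal E$ and outside $k_0$ events whose probabilities tend to $0$ as $L\to\infty$, the time $T^0_k$ lies in the $k$-th firing window for every $k\leq k_0$. \qed

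\subsection{Proof of the Result on the Critical Coupling (Th.~\ref{th:critical})}

Now $\eps$ is fixed, and the small parameter is the time elapsed since the release. We write $Y^x=Y^x_0$ and use the slices $[t_{j+1},t_j]$, where $t_j=\omega^jt_0$ for $j\geq0$. The ratio $\omega<1$ is fixed close to $1$, and $t_0<\rho$ is small. The constants $c$ and $C$ do not depend on $j$, $t_0$ or $L$.

\medskip\noindent\emph{Proof of (ii).}
We work in any dimension, assume that $\kappa_dm<D$, and take $t_0<T$. Then
\[
(dm-D)_+<\sqrt d\,\xi m,\qquad D-(d-i)m>(i-1+\xi)m\geq\sqrt i\,\xi m\quad(1\leq i\leq d).
\]
For the slice $j$, we take the release window $\{0\}$ and the scale
\[
n_j=\left\lceil\exp\frac{\xi^2m^2}{2\eps t_j}\right\rceil .
\]
By Lemma~\ref{lem:shorttime}, if $\omega$ is close enough to $1$, we have $n_j^dq\geq e^{c/t_j}$ and $n_j^ip_i\leq e^{-c/t_j}$. So by \eqref{eq:anchor}, after decreasing $c$, a block contains no anchor with probability at most $\delta_j=e^{-c/t_j}$.

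Put $w_j=6d(n_0+\dots+n_j)$ and $w_{-1}=0$. For small $t_0$ we have $w_j\leq12dn_j$, condition \eqref{eq:sparse} holds, and the event $\mathcal E$ of Lemma~\ref{lem:surface} has positive probability. In a finite network no neuron spikes up to $t_{j+1}$ when $j$ is large. On $\mathcal E$, if $S(w_j)$ is silent up to $t_{j+1}$, then $S(w_{j-1})$ is silent up to $t_j$, by Lemma~\ref{lem:wall}. By descending induction, $T^0_1>t_0$ on $\mathcal E$, for every finite set $I$ containing $0$.

Let $\mathcal E'$ be the intersection of $\mathcal E$ with the event
\[
\max_{[t_0,T]}Y^0<\theta-2dm(1+T/\rho).
\]
By \eqref{eq:pot}, on $\mathcal E'$ the origin does not spike in $[0,T]$. We check that $\PP(\mathcal E')>0$. Choose $M$ such that $\mathcal E\cap\{\max_{[0,T]}Y^0\leq M\}$ has positive probability. Replacing $Y^0(t)$ by $Y^0(t)-M't$ on $[0,T]$ destroys no anchor, and so preserves $\mathcal E$. For large $M'$, it maps this event into $\mathcal E'$. This replacement is a Cameron-Martin shift of $W^0$, so $\PP(\mathcal E')>0$.

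The event $\mathcal E'$ does not depend on $I$. By the ergodic theorem, the proportion of the sites of $I$ at which its translate occurs converges almost surely to $\PP(\mathcal E')$. This proves (ii).

\medskip\noindent\emph{Proof of (i).}
Here $d=2$ and $\sqrt2\,m>D$. The number $\mu=\min(\xi m,D/2)$ satisfies
\begin{equation}\label{eq:mu}
(D-m)_+<\mu,\qquad\sqrt2\,\mu<\min(2m-D,D).
\end{equation}
Let $n_j=\lceil\exp(\mu^2/2\eps t_j)\rceil$ and $A(t)=\{x\in I:T^x_1\leq t\}$. For the slice $j$, we define the demand of $x$ as the least $k\geq0$ such that
\[
\min_{[t_{j+1},t_j]}Y^x+kme^{-\gamma t_j}\geq\theta ,
\]
and we call $x$ a \emph{source} if $\max_{[0,t_j]}Y^x\geq\theta$. Two facts follow from \eqref{eq:pot}, for every $t$ in the slice.
\begin{enumerate}
\item[(a)] A neuron belongs to $A(t)$ if the number of its neighbors in $A(t)$ is at least its demand.
\item[(b)] Every neuron of $A(t)$ is connected to a source inside $A(t)$. Indeed, if it is not a source, its first spike is preceded by the spike of a neighbor.
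\end{enumerate}
By \eqref{eq:mu} and Lemma~\ref{lem:shorttime}, a site is a source or has demand larger than $2$ with probability at most $n_j^{-2}e^{-c/t_j}$. It has demand at most $1$ with probability at least $n_j^{-1}e^{c/t_j}$.

Let $j_L$ be the first index with $n_j>L$. With probability tending to $1$, the box contains no source for this index, so there is no spike up to $t_{j_L}$.

For $j<j_L$, cut $I$ into a square grid of cells with sides in $[n_j,2n_j)$. Permeable cells are defined as in the proof of Lemma~\ref{lem:invasion}, and a cell is \emph{good} if it is permeable and contains no source. The cells are independent and, after decreasing $c$, each is good with probability at least $1-e^{-c/t_j}$. By (a) and the scanning argument used for (F), a permeable cell lies in $A(t)$ as soon as one of its lines does, or a neighboring cell does.

Fix $x,y\in I$. Let $\mathcal N_x$ be the rectangle formed by the cell of $x$ and the cells which share a side or a corner with it. Let $\mathcal E_j$ be the event that all the cells of $\mathcal N_x$ and $\mathcal N_y$ are good, and that the cells of $x$ and $y$ are joined by a path of good cells. If these two cells are good and are not joined, they are separated by a set of cells which are not good and which is connected through sides or corners. If this set has $k$ cells, it lies within $4k$ cells of $x$ or of $y$. The usual Peierls count therefore gives, uniformly in $x$, $y$ and $L$,
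\[
1-\PP(\mathcal E_j)\leq18e^{-c/t_j}+\sum_{k\geq1}Ck^2\big(Ce^{-c/t_j}\big)^k\leq C'e^{-c/t_j}.
\]

Assume that $\mathcal E_j$ occurs and that $x\in A(t)$ for some $t$ in the slice $j$. By (a), the component of $x$ in $A(t)\cap\mathcal N_x$ contains every site of $\mathcal N_x$ which has two neighbors in it. Hence it is a rectangle. By (b), it reaches a side of $\mathcal N_x$ which is not a side of $I$. So it contains a whole line of a cell next to that of $x$. This cell lies in $A(t)$, and so does its cluster of good cells. Thus $y\in A(t)$.

The roles of $x$ and $y$ are symmetric. We conclude that $T^x_1=T^y_1$ whenever all the $\mathcal E_j$ with $j<j_L$ occur, there is no spike up to $t_{j_L}$, and $T^x_1\leq t_0$.

It remains to bound the probability that $T^x_1>t_0$. Take $j=0$, and use the above estimate with a point $y$ at distance at least $L$ from $x$. With probability at least $1-C'e^{-c/t_0}$, the cluster of permeable cells of $x$ has at least $L/(4n_0)$ cells. Given the set of permeable cells, each of them has all its demands equal to $0$ independently, with a probability bounded below uniformly in $L$. One such cell in the cluster forces $x\in A(t_0)$. Altogether,
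\[
\limsup_{L\to\infty}\ \max_{x,y\in I}\PP\left(T^x_1\neq T^y_1\ \text{ or }\ T^x_1>t_0\right)\leq2C'\sum_{j\geq0}e^{-c/t_j}.
\]
The right-hand side tends to $0$ with $t_0$, which proves (i). \qed

\appendix
\section{Tail Estimates for the Ornstein-Uhlenbeck Process}

We omit the label of the neuron. The first estimate concerns short times at fixed noise.

\begin{lemma}\label{lem:shorttime}
Fix $\eps>0$ and $\omega\in(0,1)$, and let $x_t\to x\in\mathbb R$ as $t\to0$. For either sign,
\begin{align*}
\PP\Big(\max_{s\in[0,t]}\pm(Y_0(s)-V_r)\geq x_t\Big)&\leq\exp\Big(-\frac{x_+^2+o(1)}{2\eps t}\Big),\\
\PP\Big(\min_{s\in[\omega t,t]}\pm(Y_0(s)-V_r)>x_t\Big)&\geq\exp\Big(-\frac{x_+^2+o(1)}{2\eps\omega t}\Big).
\end{align*}
\end{lemma}

\begin{proof}
We have $Y_0(s)-V_r=O(s)+\sqrt\eps\,e^{-\gamma s}B_s$, where $B_s=\int_0^se^{\gamma p}dW_p$ is a Brownian motion run with the clock $s+O(s^2)$. The first bound is the reflection principle. For the second, require that $\pm\sqrt\eps\,B_{\omega t}\geq(x_t)_++t^{1/4}$ and that $B$ oscillates by less than $t^{1/3}$ on $[\omega t,t]$. These events are independent. The first has the stated probability, and the second has probability tending to $1$.
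\end{proof}

The second estimate concerns small noise at fixed times. The exponent is the rate computed in the appendix of \cite{GT}. We need it up to polynomial factors, and uniformly in the release time.

\begin{lemma}\label{lem:smallnoise}
Fix $K_0>0$, $X>0$ and $0<u_0<u_1$, and let $\lambda=\eps\log(1/\eps)$. There is $C$ such that the following holds for small $\eps$. Let $[r_-,r_+]$ lie within $K_0\lambda$ of a time $r_0$. Let $u=t-r_0\in[u_0,u_1]$ and $t\leq t'\leq t+\eps$. Let $Z$ be the maximum or the minimum of $Y_r(s)$ over $r\in[r_-,r_+]$ and $s\in[t,t']$. Then, for either sign and all $x\in[0,X]$,
\[
\PP\big(\pm(Z-v(u))\geq x\big)\leq\eps^{-C}e^{-\frac{x^2}{2\eps\sigma(u)^2}},\qquad
\PP\big(\pm(Z-v(u))>x\big)\geq\eps^{C}e^{-\frac{x^2}{2\eps\sigma(u)^2}} .
\]
\end{lemma}

\begin{proof}
Let $B_s=\int_{r_-}^se^{\gamma(p-r_0)}dW_p$ and $G=\sqrt\eps\,e^{-\gamma u}(B_t-B_{r_+})$. Let $\Omega$ be the sum of the oscillations of $B$ on $[r_-,r_+]$ and on $[t,t']$. Then
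\[
|Z-v(u)-G|\leq C\big(\lambda+\eps|G|+\sqrt\eps\,\Omega\big).
\]
The variable $G$ is a centered Gaussian with variance $\eps(\sigma(u)^2+O(\lambda))$, and it is independent of $\Omega$. By the reflection principle and scaling, $\mathbb E\,e^{\alpha\Omega}\leq Ce^{C\alpha^2\lambda}$ for $\alpha\geq0$, and $\PP(\Omega\leq\sqrt\lambda)\geq1/C$.

The upper bound is the exponential Markov inequality with parameter $x/(\eps\sigma(u)^2)$. Each error term contributes a factor $e^{O(\lambda/\eps)}=\eps^{-O(1)}$. For the lower bound, require that $\Omega\leq\sqrt\lambda$ and that $\pm G$ lies in $[x+C'\lambda,x+C'\lambda+\eps]$ with $C'$ large, and bound the Gaussian density from below on this interval.
\end{proof}

\end{document}
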